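# The Exact Price of Low Rank for Gaussian Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear relations among \(p\) standard Gaussian variables lower their maximum norm. We determine how small this loss can be when the correlation matrix has rank at most \(d\). Uniformly in \(2\le d<p\), the least possible loss in the mean is asymptotic to
\[
(1-d/p)\Big(\sqrt{2\log p}-\sqrt{d(1-p^{-2/(d-1)})}\Big).
\]
We also find the exact amount by which uniformly random correlations fall short of the optimum. For every fixed \(k\) and \(d^{k+\epsilon}\le p\le d^{k+1-\epsilon}\), the shortfall is asymptotic to \((2\log p)^{2k-1/2}/(2\,(2k)!\,p)\). For polynomial ranks, both results have counterparts for the distribution function. The main tool is an extension of Šidák's inequality to high order in the correlations. The bounds are attained by tight frames and by approximate spherical designs built from BCH codes.

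## 1 Introduction

How much smaller must the largest of \(p\) test statistics be if they satisfy a single linear relation? If they are driven by \(d\) factors, which loadings make it largest? To state these questions precisely, let \(X\sim\mathcal N(0,\Sigma)\), where \(\Sigma=(\rho_{ij})\) is a \(p\times p\) correlation matrix of rank at most \(d\). Then \(X_j=l_j^TZ\) for unit vectors \(l_j\in\mathbb R^d\) and \(Z\sim\mathcal N(0,I_d)\). We ask for the best bound on \(\|X\|_\infty\) that holds for all such vectors.

Zhang [1] proved that \(\|X\|_\infty\) is asymptotically at most \((1+o(1))\sqrt{d(1-p^{-2/(d-1)})}\). This is the rank-extreme (ReX) bound, and i.i.d. uniform \(l_j\) attain it. The limit laws for that model appear in [2]. Once \(d/\log p\to\infty\), however, the whole effect of the rank is hidden in the factor \(1+o(1)\). Hoehner and Kur [3] showed that random antipodal caps of total measure one cover an optimal fraction of the sphere, up to \(o(1)\), when \(\log p=o(\sqrt d)\). In that range the Gaussian limit law does not depend on the rank either.

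Without a rank constraint, Šidák's inequality [4, 5] says that independence is extremal. The refinements in [6, 7] do not give the sharp dependence on the rank. For the one-sided maximum, Mulgund [8] proved that the regular simplex is extremal, and Jin, Li, Tan and Wang [9] proved the spherical version. The one-sided problem with restricted rank is posed in [8, Problem 7.2].

We solve the two-sided problem on finer scales. We first find the loss due to the rank up to a factor \(1+o(1)\) for every \(d<p\). At \(d=p-1\) it has order \((\log p)^{3/2}/p^2\). We then find the leading term of the gap between the best vectors and random ones, when \(p\) is a nonintegral power of \(d\). Its logarithmic exponent jumps each time \(\log p/\log d\) passes an integer.

The idea is to expand the probability of a cube in powers of the correlations. Šidák's inequality says that the constant term is a lower bound. We show that a long Taylor polynomial is essentially a lower bound too, even when strong correlations make it a poor approximation. Strong correlations cause exceedances to cluster, and clustering raises the probability by more than the errors it causes.

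Several ingredients are borrowed. The expansion uses Plackett's identity [10]. Deleting the neighbours of an event comes from Poisson approximation and Suen's inequality [11, 12]. Pushing a point along a facet normal follows Nazarov [13]. The use of BCH codes for cubature follows Kuperberg [14].

Section 2 states the bounds and applies them to simultaneous inference. Section 3 describes configurations that attain them, and Section 4 lists open questions. The proofs are in the Appendix.

## 2 Šidák's Inequality to High Order and the Refined ReX Bound

Throughout, \(p\to\infty\) and \(L=\log p\). We write \(a\lesssim b\) for \(a\le CL^Cb\), where \(C\) depends only on fixed parameters. Let \(G\) be standard normal with density \(\varphi\), and put
\[
q=q(t)=P(|G|>t),\qquad F_\Sigma(t)=P(\|X\|_\infty\le t),\qquad b_n=p^{-2}\sum_{i\ne j}\rho_{ij}^n .
\]
The largest eigenvalue of \(\Sigma\) is denoted \(\|\Sigma\|\).

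### 2.1 Universal Lower Bound for the Probability of a Cube

Let \(\Sigma_\tau=(1-\tau)I+\tau\Sigma\). Šidák's theorem [5] gives
\[
F_\Sigma(t)\ge F_{\Sigma_\tau}(t)\ge(1-q)^p,\qquad 0\le\tau\le1. \tag{2.1}
\]
We work in the window \(W=[t_-,3\sqrt L]\), where \(pq(t_-)=L^2\). Let \(a_n(t)\) be the \(n\)th Taylor coefficient of \(F_{\Sigma_\tau}(t)\) at \(\tau=0\).

By Plackett's identity, \(\partial_\tau\) acts inside a Gaussian expectation as \(\sum_{i<j}\rho_{ij}\partial_i\partial_j\). The \(n\)th derivative of \(1_{[-t,t]}\) has Gaussian mean zero for odd \(n\). For even \(n\ge2\) its mean is \(-2\varphi(t)\mathrm{He}_{n-1}(t)\), where \(\mathrm{He}\) denotes the monic Hermite polynomials. Hence \(a_0=(1-q)^p\), and for \(n\ge1\),
\[
a_n(t)=\sum_\Gamma\beta_\Gamma(t)I_\Gamma,\qquad I_\Gamma=p^{-v}\sum_{j_1,\dots,j_v\ \mathrm{distinct}}\ \prod_{ab\in\Gamma}\rho_{j_aj_b}. \tag{2.2}
\]
Here \(\Gamma\) runs over loopless multigraphs with \(n\) edges and all degrees positive and even, and \(v\) is the number of vertices. The \(\beta_\Gamma\) do not depend on \(\Sigma\), and \(|\beta_\Gamma|\lesssim(1-q)^p\) on \(W\). For two vertices joined by an even number \(n\) of edges, \(I_\Gamma=b_n\) and the coefficient is
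\[
\beta_n(t)=\frac{2}{n!}\,p^2\varphi(t)^2\mathrm{He}_{n-1}(t)^2(1-q)^{p-2}.
\]

To treat means and probabilities together, let \(\mu\) be either Lebesgue measure on \(W\), or the unit mass at a point \(t=t(p)\) with \(pq(t)\to\lambda\in(0,\infty)\). Put \(Q(\Sigma)=\int F_\Sigma\,d\mu\) and \(B_n=\int\beta_n\,d\mu\). In the two cases respectively, Mills' ratio gives
\[
B_n\sim\frac{(2L)^{n-1/2}}{2\,n!},\qquad B_n\sim\lambda^2e^{-\lambda}\frac{(2L)^n}{2\,n!}. \tag{2.3}
\]

**Theorem 2.1 (Šidák's Inequality to High Order)** *Fix \(0<c<1/4\) and an integer \(m\ge1\). There are \(\gamma>0\) and \(K\ge2m\) such that the following hold for all large \(p\).*

*(i) If \(\|\Sigma\|\le p^{1-4c}\), then*
\[
Q(\Sigma)\ge\sum_{n=0}^K\int a_n\,d\mu-p^{-\gamma}b_{2m}-p^{-3}.
\]

*(ii) If \(\max_{i\ne j}|\rho_{ij}|\le p^{-c}\), then \(|F_\Sigma-\sum_{n=0}^Ka_n|\le p^{-3}\) on \(W\).*

Part (i) allows individual correlations of any size, including \(\pm1\). Matrices that violate its eigenvalue condition are far from extremal; see (B.3).

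### 2.2 The ReX Deficit at Every Rank

Let \(\mathcal M(p,d)\) be the maximum of \(\mathbb E\|X\|_\infty\) over correlation matrices of rank at most \(d\). By (2.1), \(\mathcal M(p,p)\) is the value for independent variables. Set
\[
\Delta=\sqrt{2L}-\sqrt{d(1-p^{-2/(d-1)})}.
\]

**Theorem 2.2 (ReX Deficit)** *Uniformly in \(2\le d<p\),*
\[
\mathcal M(p,p)-\mathcal M(p,d)=(1+o(1))\Big(1-\frac dp\Big)\Delta. \tag{2.4}
\]
*If also \(d\ge p^\epsilon\) for a fixed \(\epsilon>0\), and \(pq(t)\to\lambda\in(0,\infty)\), then*
\[
\min_{\operatorname{rank}\Sigma\le d}F_\Sigma(t)=(1-q)^p+(1+o(1))\,\lambda^2e^{-\lambda}L^2\Big(\frac1d-\frac1p\Big). \tag{2.5}
\]

The trichotomy of [1] now takes the following form.

(i) If \(d/L\to0\), the deficit is asymptotic to \(\sqrt{2L}\).

(ii) If \(d/L\to\beta\in(0,\infty)\), it is asymptotic to \(\big(\sqrt2-\sqrt{\beta(1-e^{-2/\beta})}\big)\sqrt L\).

(iii) If \(d/L\to\infty\), it is asymptotic to \(\frac14(2L)^{3/2}(1/d-1/p)\).

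The first two cases agree with [1]. In the third case, the ReX bound gave only \((1+o(1))\sqrt{2L}\) at every rank.

### 2.3 The ReX Staircase

Let \(\mathcal R(p,d)\) and \(F^{\rm unif}\) be the mean and distribution function of \(\|X\|_\infty\) when the \(l_j\) are i.i.d. uniform and independent of \(Z\). Both are explicit: in that model \(\|X\|_\infty^2\) is a \(\chi_d^2\) variable times an independent maximum of \(p\) i.i.d. \(\mathrm{Beta}(\frac12,\frac{d-1}2)\) variables.

**Theorem 2.3 (ReX Staircase)** *Fix an integer \(k\ge1\) and \(\epsilon>0\), and let \(d^{k+\epsilon}\le p\le d^{k+1-\epsilon}\). Then*
\[
\mathcal M(p,d)=\mathcal R(p,d)+(1+o(1))\frac{(2L)^{2k-1/2}}{2\,(2k)!\,p}. \tag{2.6}
\]
*If \(pq(t)\to\lambda\in(0,\infty)\), then*
\[
\min_{\operatorname{rank}\Sigma\le d}F_\Sigma(t)=F^{\rm unif}(t)-(1+o(1))\,\lambda^2e^{-\lambda}\frac{(2L)^{2k}}{2\,(2k)!\,p}. \tag{2.7}
\]
*For \(k=1\), it is enough that \(d<p\le d^{2-\epsilon}\).*

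Let \(U\) be a uniform direction in \(\mathbb R^d\). Since \(\mathbb E\|X\|_\infty=\mathbb E\|Z\|_2\cdot\mathbb E\max_j|l_j^TU|\), formulas (2.4) and (2.6) also give the largest expected correlation to a uniform direction. Equivalently, they give the largest mean width of a symmetric polytope with at most \(2p\) vertices in the unit ball.

### 2.4 Application to Simultaneous Inference

Suppose we want simultaneous two-sided intervals of fixed level \(1-\alpha\), and we know only the rank. Put \(\kappa=(1-\alpha)\log^2(1-\alpha)\). In the ranges of (2.5) and (2.7) respectively:

1. Šidák's threshold has worst-case coverage \(1-\alpha+(1+o(1))\kappa L^2(1/d-1/p)\).
2. The \((1-\alpha)\)-quantile of \(F^{\rm unif}\) has worst-case coverage \(1-\alpha-(1+o(1))\kappa(2L)^{2k}/(2\,(2k)!\,p)\).

Calibration by the uniform model is therefore not universally valid, but its error has order \(1/p\) up to logarithms.

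## 3 Coded Packing and the Attainment of the Bounds

For even \(n\), let
\[
M_n=\frac1p\sum_jl_j^{\otimes n}-\mathbb EU^{\otimes n},\qquad \varrho_n=\mathbb EU_1^n=O(d^{-n/2}).
\]
Expanding the Hilbert–Schmidt norm gives the classical identity behind Welch's bounds [15]:
\[
b_n=\varrho_n+\|M_n\|^2-1/p. \tag{3.1}
\]
Random vectors have \(\mathbb E\|M_n\|^2\sim1/p\), so at most about \(1/p\) can be saved in each degree. When \(p\le d^{k+1-\epsilon}\), the constraint \(b_n\ge0\) rules out a saving of this order for \(n>2k\). The next theorem achieves the full saving for all \(n\le2k\).

**Theorem 3.1 (Incoherent Approximate Designs)** *Fix \(k\) and \(\epsilon>0\), and let \(p^\epsilon\le d<p\). Each of the following properties is achieved by \(p\) unit vectors in \(\mathbb R^d\) with \(\max_{i\ne j}|\rho_{ij}|\lesssim d^{-1/2}\):*

*(i) \(M_2=0\);*

*(ii) provided \(p\ge d^{k+\epsilon}\), \(\|M_n\|^2=o(1/p)\) for every even \(n\le2k\).*

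Part (i) is the familiar random harmonic frame. For (ii), we sum the signs of a codeword in short blocks and correct each block sum to an exact Gaussian. The correction is small enough to preserve almost all of the cancellation in the code.

## 4 Discussions

The results give the least effect of the rank on the mean for every \(d<p\). For nonintegral exponents \(\log p/\log d\), they also give the advantage of the best correlations over random ones. They are asymptotic, and the proofs do not give useful constants for moderate \(p\).

We have not determined the transition between two steps at \(p=d^{k+o(1)}\), \(k\ge2\), or the analogue of (2.6) for superpolynomial \(p\). Exact extremal matrices and the one-sided problem are also left open.

## A Proof of Theorem 2.1

### A.1 Notation

By continuity we may assume that \(\Sigma\) is nonsingular. Let \(t\in W\), so that \(q\) and \(\varphi(t)\) are \(\lesssim1/p\). Define \(t_0\) by \(pq(t_0)=1\). The *core* is the set of \(t\) with \(\lambda/2\le pq(t)\le2\lambda\), where we take \(\lambda=1\) for Lebesgue measure. Then \(\mu(\text{core})\gtrsim1\) and \(\mu(W)\lesssim1\).

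Unless stated otherwise, probabilities refer to \(\Sigma_\tau\) and are viewed as functions of \(\tau\in\mathcal T=[0,1/L]\cup\{1\}\). Write \(\operatorname{dist}_n\) for the uniform distance on \(\mathcal T\) to the polynomials of degree at most \(n\). Put \(T=7\sqrt L\). Truncating a coordinate at \(\pm T\) costs \(O(p^{-20})\).

We say that \(j\) *exceeds* on the event \(A_j=\{|X_j|>t\}\). Let \(E_S\) be the event that no index of \(S\) exceeds, and let \(V(S)=P(E_S)\). Considering \(\pm X_j\pm X_k\) shows that
\[
P(A_j\cap A_k)\le4\exp\big(-t^2/(1+\tau|\rho_{jk}|)\big). \tag{A.1}
\]

Let \(\delta=c/(4m)\). Call distinct \(j,k\) *neighbours* if \(|\rho_{jk}|>p^{-\delta}\). Let \(n_j\) count the neighbours of \(j\), and put \(\nu=p^{-2}\sum_jn_j\). Since \((\Sigma^2)_{jj}\le\|\Sigma\|\), the hypothesis of (i) gives
\[
\frac1p\sum_k\rho_{jk}^2\le p^{-4c},\quad \frac1p\sum_k|\rho_{jk}|\le p^{-2c},\quad n_j\le p^{1-2c},\quad \nu\le p^{c/2}b_{2m}. \tag{A.2}
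\]

Fix a small constant \(r>0\). A pair of neighbours is *heavy* if \(|\rho_{jk}|>r\), and *light* otherwise. Let \(p^2\eta_r\) be the number of ordered heavy pairs. At \(\tau=1\), define
\[
s_k(u)=P\big(|X_k|>u\text{ and }|X_i|>u\text{ for some heavy neighbour }i\text{ of }k\big),
\]
and let \(\mathcal C_r=\sum_ks_k(t_0)\). In expressions such as \(p^{Cr}\) and \(CrT\), the constant \(C\) is absolute and may change. With \(C\) large enough, put
\[
\sigma_k=p^{Cr}\big(n_k/p^2+s_k(t_0)\big)+p^{-6},\qquad \sigma=\sum_k\sigma_k=p^{Cr}(\nu+\mathcal C_r)+p^{-5}.
\]

### A.2 Deleting Neighbours

**Lemma A.1** *For \(u\ge0.95t_0\) and \(0\le a\le T\), we have \(s_k(u)\le e^{CaT}s_k(u+a)+p^{-6}\).*

*Proof.* By symmetry, consider only \(X_k>u\). Among the vectors \(v=\pm l_i\) with \(i\) a heavy neighbour of \(k\), discard those with \(v^Tl_k<-3/4\). For each of them, \((v+l_k)^TZ\) has variance at most \(1/2\). Together they contribute at most \(2pe^{-4u^2}=o(p^{-6})\).

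Map \(z\) to \(z'=z+4al_k\), and then to \(z''=z'+4av^*\), where \(v^*\) maximizes \(v^Tz'\) among the remaining vectors. Both \(l_k^Tz\) and \(\max_vv^Tz\) increase by at least \(a\). The map is a piecewise translation. It is injective almost everywhere, because \(v^*\) is still the maximizer at \(z''\). On \(\{\|X\|_\infty\le T\}\) it lowers the Gaussian density by a factor of at most \(e^{CaT}\). ∎

**Lemma A.2** *Let \(I\), \(\{k\}\), \(S\) be disjoint, with \(|I|\) bounded. Suppose that \(\sum_{i\in I\setminus\{a\}}|\rho_{ia}|\le r\) for every \(a\in I\cup\{k\}\cup S\). Then for \(\tau\in\mathcal T\), \(x\in[-T,T]^I\) and \(t\le|y|\le T\),*
\[
\varphi(y)\,P(\text{some neighbour of }k\text{ in }S\text{ exceeds}\mid X_I=x,\ X_k=y)\lesssim\sigma_k .
\]

*Proof.* A light neighbour has conditional mean \(O(rT)\) and conditional variance at most one. So it exceeds with probability \(\lesssim p^{-1+Cr}\). If \(\tau\le1/L\), the same holds for every neighbour. A union bound handles these cases.

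Now let \(\tau=1\), and regress the heavy neighbours on \((X_I,X_k)\). The covariance of the regressors differs from the identity by a matrix with absolute row sums at most \(2r\). So the coefficient of \(X_k\) is at most \(2\) in modulus, and the coefficients of \(X_I\) have \(\ell_1\) norm \(O(r)\).

The event \(\{|X_k-y|\le1/T,\ \|X_I\|_\infty\le T\}\) has probability \(\gtrsim\varphi(y)\) and is independent of the residuals. On it, each fitted value is within \(CrT\) of its value at \((x,y)\). The heavy neighbours therefore contribute \(\lesssim s_k(t-CrT)\). This is at most \(\sigma_k\) by Lemma A.1. ∎

### A.3 The Part Without Neighbours Is Nearly a Polynomial

We need two identities. For the first, order a set \(S\), and let \(S_j\) be the elements that precede \(j\). Identifying events with their indicators, we have \(V(S_j\cup\{j\})=(1-q)V(S_j)-\operatorname{Cov}(A_j,E_{S_j})\). Hence
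\[
V(S)=(1-q)^{|S|}-\sum_{j\in S}(1-q)^{|S|-|S_j|-1}\operatorname{Cov}(A_j,E_{S_j}). \tag{A.3}
\]

For the second, let \(I\) be disjoint from \(S\), and let \(V(S|x)=P(E_S\mid X_I=x)\). Let \(H\) be the regression matrix of \(X_S\) on \(X_I\), let \(\varphi_I\) be the density of \(X_I\), and let \(f_k(\cdot|x)\) be the conditional density of \(X_k\). Now \(V(S)\) is the average of \(V(S|x')\). Differentiating along \(x_\theta=x'+\theta(x-x')\) gives
\[
V(S|x)-V(S)=\int_{[-T,T]^I}\int_0^1\sum_{k\in S}\sum_\pm w_k^\pm\,V(S\setminus\{k\}\,|\,x_\theta,\pm t)\,d\theta\,dx'+O(p^{-20}). \tag{A.4}
\]
Here \(w_k^\pm=\mp\varphi_I(x')\,(H(x-x'))_k\,f_k(\pm t|x_\theta)\), and the last conditioning is on \((X_I,X_k)\).

Suppose that \(|I|\le2\), and that all correlations within \(I\) and between \(I\) and \(S\) are at most \(r\) in modulus. Then \(|w_k^\pm|\lesssim p^{-1+Cr}\sum_{i\in I}|\rho_{ik}|\) for \(x\in[-T,T]^I\). By (A.2),
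\[
|V(S|x)-V(S)|\lesssim p^{Cr-2c}. \tag{A.5}
\]

Split \(S_j\) into the non-neighbours \(S_j^0\), the light neighbours \(S_j^1\) and the heavy neighbours \(S_j^2\) of \(j\). By Lemma A.2 with \(I=\emptyset\), replacing \(S_j\) by \(S_j^0\) in (A.3) changes the \(j\)th term by \(\lesssim\sigma_j\). Also,
\[
\operatorname{Cov}(A_j,E_{S_j^0})=\int_{|x|>t}\varphi(x)\big[V(S_j^0|x)-V(S_j^0)\big]dx, \tag{A.6}
\]
where the conditioning is on \(X_j\). Together with (A.5), this shows that for every \(S\),
\[
|V(S)-(1-q)^{|S|}|\lesssim p^{Cr-2c}+\sigma. \tag{A.7}
\]

**Lemma A.3** *There is \(K\ge6/\delta\), depending only on \(\delta\), such that \(\operatorname{dist}_KV(S)\lesssim\sigma\) for every \(S\). Under (A.2) we also have*
\[
\sum_j\operatorname{dist}_K\operatorname{Cov}(A_j,E_{S_j^0})\lesssim p^{-2c}\sigma. \tag{A.8}
\]

*Proof.* Let \(e_n(u)\) be the supremum of \(\operatorname{dist}_nV(S|x)\) over \(|I|=u\), \(x\in[-T,T]^I\) and \(S\), subject to no member of \(I\) having a neighbour in \(I\cup S\). In particular, \(e_n(0)=\sup_S\operatorname{dist}_nV(S)\).

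For such \(I\) and \(S\), the weight \(w_k^\pm\) involves only correlations of modulus at most \(p^{-\delta}\). It is therefore analytic in \(\tau\) on the disc \(|\tau|\le p^{\delta/2}\), where its modulus is \(\lesssim p^{-1}\sum_{i\in I}|\rho_{ik}|\). By Cauchy's estimate, its Taylor polynomial of degree \(n_0=\lceil20/\delta\rceil\) approximates it on \([0,1]\) to within \(p^{-10}\) times this bound.

In the \(k\)th term of (A.4), delete the neighbours of \(k\) from \(S\), using Lemma A.2 and \(f_k(\pm t|x_\theta)\lesssim\varphi(t)\). The remaining probability is one of those in the definition of \(e_n(u+1)\). Thus
\[
\operatorname{dist}_{n+n_0}\big[V(S|x)-V(S)\big]\lesssim\sum_{k\in S}\sum_{i\in I}|\rho_{ik}|\Big(\sigma_k+\frac{e_n(u+1)}p\Big)+p^{-10}. \tag{A.9}
\]
Bound each \(|\rho_{ik}|\) by \(p^{-\delta}\). Then (A.3) and (A.6) give \(e_{n+n_0}(0)\lesssim\sigma+p^{-\delta}e_n(2)\). Hence, for each fixed \(u\),
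\[
e_{n+n_0}(u)\lesssim\sigma+p^{-\delta}\big(e_n(2)+e_n(u+1)\big).
\]
Start from \(e_0\le1\) and iterate \(\lceil6/\delta\rceil\) times. Since \(\sigma\ge p^{-5}\), we obtain \(e_n(u)\lesssim\sigma\) for \(u\le2\) and \(n=\lceil6/\delta\rceil n_0\). Take \(K=n+n_0\). Inserting (A.9) into (A.6), summing over \(j\), and using the second bound of (A.2) gives (A.8). ∎

### A.4 The Gain from Heavy Pairs

In this subsection \(\tau=1\).

**Lemma A.4** *Let \(t\) be in the core, and order \(\{1,\dots,p\}\) uniformly at random. If \(r\) is small enough, then*
\[
p^{-30\sqrt r}\,\mathcal C_r\lesssim\mathbb E\sum_jP\big(A_j\cap E_{S_j^0\cup S_j^1}\cap E_{S_j^2}^c\big)+p^{-5}.
\]

*Proof.* Put \(R=p^{15\sqrt r}\) and \(t'=t-2rT\). Let \(N'\) count the indices with \(|X_i|>t'\). By Lemma A.1, those that have a heavy neighbour above \(t'\) number at most \(p^{Cr}\mathcal C_r+p^{-5}\) in expectation.

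The others, say \(N''\) in number, have pairwise correlations at most \(r\) in modulus. With \(u=\lceil r^{-1/2}\rceil\), a signed sum of \(u\) variables with such correlations has variance at most \(u(1+ur)\). So
\[
\mathbb E\binom{N''}u\le(2p)^u\exp\Big(-\frac{ut'^2}{2(1+ur)}\Big)\le p^5 .
\]
Since \(R^u\ge p^{15}\), Markov's inequality gives \(P(N'>R)\le o(\mathcal C_r)+O(p^{-5})\).

Fix \(j\). Suppose that \(|X_j|\le T\), and that more than \(R\) indices \(i\) with \(|\rho_{ij}|\le r\) exceed. Then more than \(R\) of the corresponding residuals \(X_i-\rho_{ij}X_j\) have modulus above \(t-rT\). This residual event is independent of \(X_j\), and its probability is at most \(2P(N'>R)\).

Let \(D_j\) be the event that \(j\) exceeds, some heavy neighbour of \(j\) exceeds, and at most \(R\) indices with \(|\rho_{ij}|\le r\) exceed. We have shown that
\[
\sum_jP(D_j)\ge\sum_js_j(t)-o(\mathcal C_r)-O(p^{-5}).
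\]
On the core, \(|t-t_0|=O(1/T)\), so Lemma A.1 gives \(\mathcal C_r=O\big(\sum_js_j(t)+p^{-5}\big)\).

On \(D_j\), choose one exceeding heavy neighbour. With probability at least \((R+2)^{-2}\), it precedes \(j\), and \(j\) precedes all the exceeding indices with \(|\rho_{ij}|\le r\). The event in the lemma then occurs. ∎

**Lemma A.5** *Assume (A.2) and \(0<r_1<r_0<c\). Then \(\eta_{r_0}\le p^{-r_0^2/3}\,\mathcal C_{r_1}\) for large \(p\).*

*Proof.* Work at \(t=t_0\), and define \(s_k\) using \(r=r_1\). Call \(k\) *lonely* if \(s_k(t_0)\le1/(4p)\). At most \(4p\,\mathcal C_{r_1}\) indices are not lonely. By (A.2), the pairs \((j,k)\) with such a \(k\) contribute at most \(4p^{-2c}\mathcal C_{r_1}\) to \(\eta_{r_0}\).

Fix \(j\), and let \(S\) be the set of lonely \(k\ne j\) with \(|\rho_{jk}|>r_0\). Change signs so that these correlations are positive. Given \(X_k>t_0\) with \(k\in S\), we have \(X_j\ge r_0t_0\) with probability at least \(1/2\). By (A.1), another member of \(S\) exceeds with conditional probability at most \(1/4+n_jp^{-1+2r_1+o(1)}\le1/3\). Summing disjoint events gives
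\[
P\big(\max_{k\in S}X_k>t_0,\ X_j\ge r_0t_0\big)\ge|S|/(12p).
\]
The probability of \(\max_SX_k>t_0\) given \(X_j=y\) is nondecreasing in \(y\). Therefore
\[
s_j(t_0)\ge\frac{P(G>t_0)}{P(G\ge r_0t_0)}\cdot\frac{|S|}{12p}\ge p^{r_0^2/2-2}|S| .
\]
Summing over \(j\) bounds the contribution of the remaining pairs by \(p^{-r_0^2/2}\mathcal C_{r_1}\). ∎

### A.5 Completion of the Proof

Choose \(r_0\) small enough for the preceding lemmas and so that \((C+1)r_0+32\sqrt{r_0}\le c\), where \(C\) is the absolute constant in (A.10) below. Define \(r_1\) and \(\varepsilon\) by \(32\sqrt{r_1}=r_0^2/3\) and \(\varepsilon=r_1/(4K)\).

For a function \(f\) on \(\mathcal T\), let \(\tilde f\) be its interpolating polynomial at the nodes \(ip^{-\varepsilon}\), \(0\le i\le K\). Set \(\Lambda f=f(1)-\tilde f(1)\). Lagrange's formula gives \(|\Lambda f|\lesssim p^{r_1/4}\operatorname{dist}_Kf\).

We apply \(\Lambda\) to (A.3) with \(S=\{1,\dots,p\}\), after substituting
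\[
1_{E_{S_j}}=1_{E_{S_j^0}}-\sum_{k\in S_j^1}1_{A_k\cap E_{S_{jk}}}-1_{E_{S_j^0\cup S_j^1}\cap E_{S_j^2}^c},\qquad S_{jk}=S_j^0\cup(S_j^1\cap S_k).
\]
The first part is controlled by (A.8).

*Light pairs.* In \(\operatorname{Cov}(A_j,A_k\cap E_{S_{jk}})\), delete the neighbours of \(k\) from \(S_{jk}\). The density of \((X_j,X_k)\) is \(\lesssim p^{Cr}\varphi(x)\varphi(y)\) on \([-T,T]^2\). So Lemma A.2, with \(I=\{j\}\) and with \(I=\emptyset\), bounds the cost by \(\lesssim p^{Cr-1}\sigma_k\). Next apply (A.5), with \(I=\{j,k\}\) and with \(I=\{k\}\), and then (A.7). This gives
\[
\big|\operatorname{Cov}(A_j,A_k\cap E_{S_{jk}})-(1-q)^{|S_{jk}|}\operatorname{Cov}(A_j,A_k)\big|\lesssim p^{Cr}\Big(\frac{\sigma_k}p+\frac{p^{-2c}+\sigma}{p^2}\Big).
\]
By (A.2) and \(\nu\le\sigma\), these errors sum to \(\lesssim p^{Cr-2c}\sigma\).

By Mehler's formula, \(\operatorname{Cov}(A_j,A_k)\) is a power series in \((\tau\rho_{jk})^2\) with nonnegative coefficients. The interpolation remainder formula then gives \(\Lambda\operatorname{Cov}(A_j,A_k)\ge0\). At the nodes, this covariance is \(\lesssim p^{-2}\) by (A.1). If \(|\rho_{jk}|>r_1\) and \(t\) is in the core, its value at \(\tau=1\) is at least \(p^{-2/(1+r_1)-o(1)}\). For such pairs, \(\Lambda\operatorname{Cov}(A_j,A_k)\ge p^{-2+3r_1/2}\).

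*Heavy pairs.* At the nodes, the covariances from the third part have total modulus \(\lesssim\eta_r\) by (A.1). At \(\tau=1\), they equal the probabilities in Lemma A.4 up to a total error \(\lesssim\eta_r\).

All the powers of \(1-q\) lie in \([0,1]\), and on the core they are bounded below. Average over the ordering and integrate against \(\mu\). With \(J=\int\Lambda F_{\Sigma_\tau}(t)\,d\mu(t)\), we obtain, for \(r\in\{r_0,r_1\}\),
\[
J\ge\Pi_r+p^{-31\sqrt r}\mathcal C_r-p^{r_1/2}\big(\eta_r+p^{Cr-2c}(\nu+\mathcal C_r)+p^{-5}\big), \tag{A.10}
\]
where \(\Pi_{r_1}=0\) and \(\Pi_{r_0}=p^{r_1}(\eta_{r_1}-\eta_{r_0})\).

By the choice of \(r_0\), half of the positive \(\mathcal C_r\) term absorbs the negative one. Add the two inequalities and apply Lemma A.5:
\[
2J\ge p^{r_1}(\eta_{r_1}-\eta_{r_0})+\tfrac12p^{\sqrt{r_1}}\eta_{r_0}-p^{r_1/2}(\eta_{r_1}+\eta_{r_0})-2p^{-c}\nu-p^{-4}.
\]
The first three terms have a nonnegative sum. Hence \(J\ge-p^{-c/2}b_{2m}-p^{-4}\).

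It remains to replace the interpolating polynomial by the Taylor polynomial. We use the following bound [16, Lemma 2.2]. If \(\varphi_p\) is the standard Gaussian density on \(\mathbb R^p\), then for every rectangle \(A\),
\[
\sum_{j_1,\dots,j_n}\Big|\int_A\partial_{j_1}\cdots\partial_{j_n}\varphi_p\Big|\le C_nL^{n/2}.
\]
For \(\tau\le1/2\), condition on the component with covariance \(\tau\Sigma\). Plackett's identity then gives \(|\partial_\tau^nF_{\Sigma_\tau}|\lesssim1\) for each fixed \(n\).

So, at a cost \(O(p^{-5})\), we may interpolate the Taylor polynomial of degree \(K'=K+\lceil5/\varepsilon\rceil\) in place of \(F_{\Sigma_\tau}\). The interpolant of \(\tau^n\) takes the value \(1\) at \(\tau=1\) if \(n\le K\). By scaling, that value is \(O(p^{-\varepsilon})\) if \(n>K\).

For \(K<n\le K'\), formula (2.2) gives
\[
|a_n|\lesssim p^{-\delta n}+b_{2m}+p^{-2c}\nu\lesssim p^{-6}+b_{2m}.
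\]
The first term covers tuples in which no edge joins neighbours, and the second covers the graph with two vertices. In every other case there is an edge joining neighbours and an edge at a third vertex, over which we average by (A.2). This proves (i) with \(\gamma=\varepsilon/2\).

Under the hypothesis of (ii) there are no neighbours, so \(\sigma=p^{-5}\). The first assertion of Lemma A.3 gives \(|\Lambda F_{\Sigma_\tau}|\le p^{-4}\). Since \(|a_n|\lesssim p^{-\delta n}\), the same replacement proves (ii). ∎

## B Proof of Theorem 2.2

### B.1 Two Reductions

First, let \(\mu\) be Lebesgue measure. Integrating \(1-F_\Sigma\) gives
\[
\mathbb E\|X\|_\infty\le3\sqrt L-Q(\Sigma)+O(p^{-5/2}). \tag{B.1}
\]
Equality holds if \(\max_{i\ne j}|\rho_{ij}|\le p^{-c}\), because then \(F_\Sigma(t_-)=O(p^{-3})\) by Theorem 2.1(ii).

Second, fix \(\tau\in(0,1)\) and let \(t\) be in the core. Put \(g(y)=P(|\sqrt\tau y+\sqrt{1-\tau}\,G|>t)\) and \(v=-\log(1-g)\). By (2.1),
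\[
F_\Sigma(t)\ge\mathbb E\exp\Big(-\sum_jv(l_j^TZ)\Big).
\]
The function \(v-g\) increases with \(|y|\). It is at most \(g^2\) when \(g\le1/2\), and \(v\le C(1+y^2)\) everywhere, so \(v-g\le C(1+y^2)g^2\). By (A.1), \(p\,\mathbb E(v-g)(G)\le p^{-(1-\tau)/(1+\tau)+o(1)}\).

Change the law of \(Z\) to \(\mathcal N(0,I-D)\), where \(D\) is positive semidefinite and \(\|D\|\to0\). The relative entropy is \((\frac14+o(1))\operatorname{tr}D^2\), so Jensen's inequality gives
\[
\log F_\Sigma(t)\ge-\sum_jq\Big(\frac t{\sqrt{1-\tau l_j^TDl_j}}\Big)-\big(\tfrac14+o(1)\big)\operatorname{tr}D^2-p^{-\frac{1-\tau}{1+\tau}+o(1)}. \tag{B.2}
\]
If \(t^2u\to0\), then \(q(t/\sqrt{1-u})=q(t)\big(1-(\frac12+o(1))t^2u\big)\).

Take \(c\le1/100\), \(\tau=1/2\) and \(D=p^{-5c}ee^T\), where \(e\) is a unit vector with \(\sum_j(l_j^Te)^2=\|\Sigma\|\). Using (B.2) on the core and (2.1) elsewhere, we get
\[
\|\Sigma\|>p^{1-4c}\quad\Longrightarrow\quad Q(\Sigma)-Q(I)\gtrsim p^{-10c}. \tag{B.3}
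\]

It is enough to prove the theorem along subsequences on which either \(d\ge p^\epsilon\) for a fixed \(\epsilon>0\), or \(\log d=o(L)\).

### B.2 Polynomial Ranks

Choose \(c\le1/100\) with \(d\ge p^{12c}\). For the lower bound on \(Q\), (B.3) lets us assume (A.2).

If \(\Gamma\) has at least three vertices, then \(|I_\Gamma|\le p^{-2c}b_2\). To see this, split its edges into cycles. A cycle of length \(\ell\ge3\) gives \(|I_\Gamma|\le b_2^{\ell/2}\), by the bound \(\operatorname{tr}A^\ell\le(\operatorname{tr}A^2)^{\ell/2}\) for \(A=(|\rho_{ij}|1_{i\ne j})\). Otherwise \(\Gamma\) contains a double edge and an edge at a third vertex, and (A.2) applies.

Theorem 2.1(i) with \(m=1\) now gives
\[
Q(\Sigma)-Q(I)\ge(1-o(1))B_2b_2-p^{-3},
\]
and \(b_2\ge1/d-1/p\ge p^{-2}\) by (3.1).

For the frame in Theorem 3.1(i), we have \(b_2=1/d-1/p\), and \(b_n\lesssim b_2/d\) for even \(n\ge4\). This frame satisfies (A.2), so Theorem 2.1(ii) shows that it attains the lower bound asymptotically. Finally, \(\Delta\sim(2L)^{3/2}/(4d)\). Together with (2.3) and (B.1), this proves (2.4) and (2.5) in this range.

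### B.3 Ranks with \(\log d=o(L)\)

Let \(\psi_n(x)=\sqrt{n(1-e^{-x^2/n})}\), \(h_n(x)=x-\psi_n(x)\) and \(x_0=\sqrt{2L}\). By scaling, \(h_n(x)\asymp\min(x,x^3/n)\) and \(0\le xh_n'/h_n\le C\).

Replacing \(d\) by \(d-1\) or \(d-3/2\) changes \(\psi_d\) by \(O(\psi_d/d)\), and \(\psi_d(x_0)/d=o(h_d(x_0))\). Hence \(\Delta\sim h_d(x_0)\). Moreover, \(\mathbb Eh_n(Y)\sim\Delta\) for these three values of \(n\), whenever \(Y/x_0\to1\) in all moments.

The variable \(\zeta=\sqrt{-\log(1-U_1^2)}\) has density proportional to \(e^{-(d-1)\zeta^2/2}\,\zeta/\sqrt{1-e^{-\zeta^2}}\). The last quotient is increasing, and it becomes decreasing when multiplied by \(e^{-\zeta^2/4}\). So \(\zeta\) lies stochastically between \(|G|/\sqrt{d-1}\) and \(|G|/\sqrt{d-3/2}\). These are Wallace's bounds [17].

Let \(Y\) be the maximum of \(p\) independent copies of \(|G|\). Since \(\mathbb E\|Z\|_2\ge\sqrt{d-1}\), the lower comparison gives
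\[
\mathcal M(p,d)\ge\mathcal R(p,d)\ge\mathbb E\psi_{d-1}(Y)=\mathcal M(p,p)-(1+o(1))\Delta .
\]
For the reverse inequality, pass to a subsequence on which \(L^2/d\) converges in \([0,\infty]\).

(i) *\(L^2/d\to\infty\).* Let \(Y^*\) have tail \(\min(1,pq)\). The upper comparison and a union bound give
\[
\mathcal M(p,d)\le(1+O(1/d))\,\mathbb E\psi_d(Y^*)=\mathbb EY^*-(1+o(1))\Delta .
\]
Here \(\mathbb EY^*-\mathbb EY=O(L^{-1/2})=o(\Delta)\).

(ii) *\(2L^2/d\to a^2\in(0,\infty)\).* Let \(pq(t)\to\lambda\). Apply Jensen's inequality conditionally on \(\|Z\|_2\). This gives \(F_\Sigma(t)\ge\mathbb Ee^{-pq\,\ell}-o(1)\), where \(\ell=\mathbb E[g(Z_1)\mid\|Z\|_2]/q\).

Under the tilt \(g(Z_1)/q\), we have \(|Z_1|=\sqrt\tau\,t+O_P(1)\). By the local limit theorem, \((\|Z\|_2^2-d)/\sqrt{2d}\) converges in total variation to \(\mathcal N(\tau a,1)\) under the tilt, and to \(\mathcal N(0,1)\) without it. So the likelihood ratio \(\ell\) converges in law to \(\ell_\infty=e^{\tau aG-\tau^2a^2/2}\).

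By (2.1), Fatou's lemma applies to \(\int(F_\Sigma-F_I)\,dt\). Frullani's integral then gives
\[
\liminf x_0\big(\mathcal M(p,p)-\mathcal M(p,d)\big)\ge\int_0^\infty\big(\mathbb Ee^{-\lambda\ell_\infty}-e^{-\lambda}\big)\frac{d\lambda}\lambda=-\mathbb E\log\ell_\infty=\frac{\tau^2a^2}2 .
\]
Let \(\tau\uparrow1\), and note that \(x_0\Delta\to a^2/2\).

(iii) *\(L^2/d\to0\).* Let \(pq(t)\to\lambda\), and take \(D=(\tau\lambda t^2/d)I_d\) in (B.2). The last term there is negligible because \(d=p^{o(1)}\). Thus
\[
F_\Sigma(t)-F_I(t)\ge(\tau^2-o(1))\lambda^2e^{-\lambda}L^2/d .
\]
Integrate as in (ii), let \(\tau\uparrow1\), and use \(x_0\Delta\sim L^2/d\). ∎

## C Proof of Theorem 2.3

Choose \(c\le1/100\) with \(d\ge p^{12c}\), and take \(K\) from Theorem 2.1 with \(m=k+1\). Below, \(n\) runs over the even integers from \(2\) to \(K\). For a graph \(\Gamma\) in (2.2), let \(\varrho_\Gamma\) be the mean of its edge product when the vertices carry independent uniform directions. Then \(|\varrho_\Gamma|\le1/d\), by Cauchy–Schwarz on two edges.

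We claim that under (A.2), every \(\Gamma\) with at least three vertices and at most \(K\) edges satisfies
\[
|I_\Gamma-\varrho_\Gamma|\lesssim p^{-2c}\Big(\frac1p+\sum_n\|M_n\|^2\Big). \tag{C.1}
\]
Allowing repeated indices changes \(I_\Gamma\) by \(O(p^{-1-2c})\). Indeed, a coincidence gives a factor \(1/p\), and an edge at a third vertex gives \(p^{-2c}\).

The unrestricted sum is the contraction along \(\Gamma\) of the tensors \(\mathbb EU^{\otimes n}+M_n\), one for each vertex of degree \(n\). Expand it multilinearly.

- The term with no \(M_n\) is \(\varrho_\Gamma\).
- Terms with exactly one \(M_n\) vanish. By rotation invariance, fixing one vertex at any unit vector and averaging over the others gives \(\varrho_\Gamma\).
- By repeated Cauchy–Schwarz, every other term is at most the product of the Hilbert–Schmidt norms of its factors.

Each of these norms is at most \(p^{-2c}\), since \(\varrho_n+\|M_n\|^2=p^{-2}\sum_{i,j}\rho_{ij}^n\le p^{-4c}\). This proves (C.1).

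For i.i.d. uniform vectors, \(\max_{i\ne j}|\rho_{ij}|\le p^{-c}\) with probability \(1-O(p^{-10})\). Also \(\mathbb EI_\Gamma=(1+O(1/p))\varrho_\Gamma\). Writing \(Q^{\rm unif}=\int F^{\rm unif}d\mu\), Theorem 2.1(ii) gives
\[
Q^{\rm unif}=Q(I)+\sum_\Gamma\varrho_\Gamma\int\beta_\Gamma\,d\mu+o(1/p),
\]
where \(\Gamma\) has at most \(K\) edges. In particular, \(Q^{\rm unif}-Q(I)\lesssim1/d\). By (B.3), a minimizer of \(Q\) has \(\|\Sigma\|\le p^{1-4c}\).

For \(n>2k\), we have \(\|M_n\|^2\le b_n+1/p\). We also have \(B_n\varrho_n=o(1/p)\), because \(p\le d^{k+1-\epsilon}\). Combining Theorem 2.1(i), (3.1) and (C.1) therefore gives
\[
Q(\Sigma)-Q^{\rm unif}\ge\sum_{n\le2k}B_n\Big((1+o(1))\|M_n\|^2-\frac1p\Big)+(1+o(1))\sum_{n>2k}B_nb_n+o(1/p). \tag{C.2}
\]
By (2.3), the right side is at least \(-(1+o(1))B_{2k}/p\).

Now take the vectors from Theorem 3.1(ii), or from Theorem 3.1(i) if \(k=1\). Their correlations are \(\lesssim d^{-1/2}\), so they satisfy the hypotheses of both parts of Theorem 2.1. Thus (C.2) holds with equality. They have \(\|M_n\|^2=o(1/p)\) for \(n\le2k\), and \(b_n\lesssim d^{-k-1}\) for \(n>2k\). Hence
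\[
\min_{\operatorname{rank}\Sigma\le d}Q(\Sigma)=Q^{\rm unif}-(1+o(1))B_{2k}/p .
\]
For the point mass this is (2.7). For Lebesgue measure it gives (2.6), since (B.1) holds with equality both for these vectors and for the uniform model. ∎

## D Proof of Theorem 3.1

(i) Choose \(\lfloor d/2\rfloor\) of the pairs \(\{a,-a\}\), \(1\le a<p/2\), at random without replacement. Add \(0\) if \(d\) is odd. For the resulting set \(\Omega\subset\mathbb Z/p\mathbb Z\), put
\[
\rho_{jj'}=\frac1d\sum_{a\in\Omega}\cos\big(2\pi a(j-j')/p\big).
\]
This matrix has unit diagonal and is \(p/d\) times a projection of rank \(d\), so \(M_2=0\). For \(j\ne j'\), the sum over \(\Omega\) has mean \(O(1)\). Hoeffding's inequality for sampling without replacement and a union bound give \(\max|\rho_{jj'}|=O(\sqrt{L/d})\) with positive probability.

(ii) Let \(h=\lceil L\rceil\) and \(N=hd\). Let \(\mathbb F\) be a field of characteristic two with \(4N\le|\mathbb F|<8N\). Put \(p_0=|\mathbb F|^k\), so that \(p_0=o(p)\), and let \(H(\alpha)=(\alpha,\alpha^3,\dots,\alpha^{2k-1})\). We use two standard facts [18, Chapters 7 and 9].

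- *BCH bound.* No nonempty set of at most \(2k\) nonzero elements of \(\mathbb F\) has \(\sum H(\alpha)=0\).
- *Carlitz–Uchiyama bound.* For \(0\ne a\in\mathbb F^k\), we have \(\big|\sum_{\alpha\in\mathbb F}(-1)^{\operatorname{Tr}(a\cdot H(\alpha))}\big|\le(2k-2)\sqrt{|\mathbb F|}\).

Choose distinct nonzero \(\alpha_1,\dots,\alpha_N\) uniformly at random, and independently a uniform \(\xi\in\{\pm1\}^N\). For \(a\in\mathbb F^k\), set \(\xi_u^a=\xi_u(-1)^{\operatorname{Tr}(a\cdot H(\alpha_u))}\). Split these signs into \(d\) blocks of length \(h\), and let \(y^a\in\mathbb R^d\) consist of the block sums divided by \(\sqrt h\).

Apply the randomized quantile transform to each coordinate of \(y^a\), with fresh independent uniforms, to obtain \(x^a\sim\mathcal N(0,I_d)\). Let \(l^a=x^a/\|x^a\|_2\). By the central limit theorem and the concentration of \(\|x^a\|_2\), the distance \(\|l^a-y^a/\sqrt d\|_2\) tends to zero in all moments.

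*Moments.* Fix an even \(n\le2k\), and let \(f^a=(l^a)^{\otimes n}-\mathbb EU^{\otimes n}\). Write
\[
f^a=\sum_{\emptyset\ne A\subset\{1,\dots,N\}}\hat f(A)\prod_{u\in A}\xi_u^a+R^a,
\]
where the sum is the Walsh expansion of \(\mathbb E[f^a\mid\xi^a]\). Given all the signs, the \(R^a\) are independent and centered.

Averaging over \(a\) removes the term \(A\) unless \(\sum_{u\in A}H(\alpha_u)=0\). This equation is impossible for \(|A|\le2k\). For larger \(A\), condition on all but \(k\) of the \(\alpha_u\) with \(u\in A\). By the BCH bound, at most one \(k\)-element set completes the sum to zero. The equation therefore has probability at most \(C_k/p_0\). By orthogonality,
\[
\mathbb E\Big\|\frac1{p_0}\sum_af^a\Big\|^2\le\frac{C_k}{p_0}\Big(\sum_{|A|>2k}\|\hat f(A)\|^2+\mathbb E\|R^0\|^2\Big).
\]
The bracket is the squared \(L^2\) distance from \(f^0\) to the polynomials of degree at most \(2k\) in \(\xi\). One such polynomial is \((y^0/\sqrt d)^{\otimes n}-\mathbb EU^{\otimes n}\), so the bracket tends to zero.

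*Correlations.* For \(a\ne a'\), the coordinatewise product \(z=\xi^a\xi^{a'}\) is exchangeable and independent of \(\xi^a\). By the Carlitz–Uchiyama bound and Hoeffding's inequality, its sum is \(O(\sqrt{NL})\) with probability \(1-O(p^{-10})\). So, independently of \(\xi^a\), it can be coupled with i.i.d. uniform signs that differ from it in \(O(\sqrt{NL})\) places, with the same order of failure probability.

Replacing \(z\) by these signs changes \(x^{a'}\) in \(O(\sqrt{NL})\) coordinates and makes it a standard Gaussian vector independent of \(x^a\). With probability \(1-O(p^{-10})\), all the coordinates involved are \(O(\sqrt L)\), the norms have order \(\sqrt d\), and the independent vectors have inner product \(O(\sqrt{dL})\). On that event, \(|(l^a)^Tl^{a'}|\lesssim d^{-1/2}\).

Finally, take \(\lfloor p/p_0\rfloor\) independent copies of this family, each rotated by an independent uniform orthogonal matrix. Add fewer than \(p_0\) independent uniform vectors to reach \(p\) in total. The contributions to \(M_n\) are independent and centered, so
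\[
\mathbb E\|M_n\|^2\le o(1/p)+p_0/p^2=o(1/p).
\]
By a union bound, all correlations are \(\lesssim d^{-1/2}\) with probability \(1-o(1)\). Markov's inequality gives a realization with both properties. ∎
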